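# A Short Proof of Fast Node Overlap Removal

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

**Abstract.** The main result of Dwyer, Marriott and Stuckey is that overlap among $n$ rectangular nodes can be removed in $O(n\log n)$ time when each node overlaps a bounded number of others. Their method generates linearly many separation constraints and satisfies them by merging variables into blocks placed by least squares. We give a short, self-contained proof of this result. One pigeonhole argument handles constraint generation in both dimensions. One invariant handles constraint solving, because block merging can be carried out as a leftward slide that never violates a constraint. If each node overlaps at most $k\ge1$ others, the total time is $O(kn\log n)$. We modify both of the original procedures, and show by example that, as printed, each violates a guarantee stated for it. Like the original, the fast method is not claimed to minimize displacement.

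**Keywords:** graph layout, overlap removal, separation constraints

## 1 Introduction

A graph layout computed for point-sized nodes usually contains overlaps once the nodes are drawn as boxes. Layout adjustment removes these while trying to keep the picture recognizable. Methods include force scans [3, 4], quadratic programming [5], proximity graphs [6] and growing a spanning tree [7]. Chen et al. [8] compare many of them.

Dwyer, Marriott and Stuckey [1] accelerate the quadratic programming approach. Their main result, assembled from their Theorems 1–6, is an $O(n\log n)$ algorithm for layouts in which each node overlaps a bounded number of others. Their generator maintains and prunes sets of neighbours for every node. Their solver jumps between infeasible placements, and its proof compares each placement with the one from the previous stage. They later published a short correction [2]. We recall that it concerns the feasibility of the solver, but have been able to consult only its abstract. We use nothing from it and claim no priority for noticing a fault.

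Our proof has two parts. First, if each node may be left unseparated from at most $K$ others, it suffices to constrain it against its $2K+1$ nearest neighbours on each side of a scan line. This needs no neighbour sets, and the vertical pass is just the case $K=0$.

Second, we bring each variable in from the right and slide it left, picking up the blocks it touches. This performs the same merges as the rule of [1], but feasibility is now evident, since a block that stops at its first contact passes through nothing. Moreover, nothing ever moves right, so an out-of-date position is a safe obstacle. Heap keys can therefore be frozen, and this gives the time bound.

The two-pass scheme comes from [5]. The scan line, the blocks and the use of meldable heaps come from [1]. For zero gaps, block merging is the generalized pool-adjacent-violators algorithm, for which Burdakov et al. [9] report quadratic complexity. Moving until a constraint blocks the way is the usual step of an active set method [10], and we recall blocks being shifted in this way along a single chain in scheduling [11]. We also recall that the software accompanying [1] re-keys old heap entries lazily. What we add is the window argument, and the sliding invariant with frozen keys.

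## 2 Background

Node $v$ is an open axis-parallel rectangle with width $w_v>0$, height $h_v>0$ and initial centre $(x^0_v,y^0_v)$. Define

$$olap_x(u,v)=\tfrac12(w_u+w_v)-|x^0_u-x^0_v|,$$

and define $olap_y$ likewise. Two nodes overlap initially exactly when both quantities are positive.

A *separation constraint* $c$ is an inequality $x_{l(c)}+g(c)\le x_{r(c)}$ with gap $g(c)\ge0$. Following [1, 5], we generate and solve such constraints for the $x$-coordinates, and then do the same for the $y$-coordinates using the new $x$-coordinates.

Arithmetic operations and comparisons have unit cost. We use two textbook data structures [12]. Balanced search trees support insertion, deletion and neighbour search in logarithmic time. Leftist heaps support insertion, deletion of a minimum and melding with logarithmically many comparisons and pointer operations.

## 3 Generating Non-Overlap Constraints

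We describe the horizontal pass. Order the nodes by the $x$-coordinates of their centres, breaking ties by index, and call this order $\prec$. For $u\prec v$ put

$$sep(u,v):\qquad x_u+\tfrac12(w_u+w_v)\le x_v .$$

Two nodes *face* each other if their vertical extents intersect. Some pairs are declared *exempt*, by a constant-time test. A facing pair that is not exempt is *required*.

The procedure $sweep(K)$ visits the lower and upper edges of the nodes in order of height. It opens a node at its lower edge and closes it at its upper edge, with closings first in case of ties. Thus two nodes face each other exactly when they are open together at some moment. The open nodes are kept in a balanced tree ordered by $\prec$ and threaded as a list.

When $v$ opens, the procedure *inspects* the pairs formed by $v$ and the $2K+1$ nearest open nodes on each side. It generates $sep$ for each inspected pair that is not exempt. The constraints respect $\prec$, so they form an acyclic graph.

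**Theorem 1.** *The procedure $sweep(K)$ takes $O(n\log n+Kn)$ time and generates at most $(4K+2)n$ constraints, all for required pairs. If each node is in at most $K$ exempt pairs, these constraints imply $sep(u,v)$ for every required pair $u\prec v$.*

*Proof.* See Appendix B.

In the horizontal pass we exempt a pair when $olap_x>olap_y>0$. As in [1], such a pair is left for the vertical pass because it is cheaper to separate vertically. In the vertical pass we exchange the axes, exempt nothing and take $K=0$.

**Theorem 2.** *Suppose each node initially overlaps at most $K$ others. In any solution of the horizontal constraints, with the $y$-coordinates unchanged, only exempt pairs can overlap. The vertical pass generates at most $2n$ constraints in $O(n\log n)$ time, and no two nodes overlap in any solution of them.*

*Proof.* Exempt pairs overlap initially, so Theorem 1 applies to both passes. In each pass it separates the required pairs, and pairs that do not face each other cannot overlap. ∎

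If no bound $K$ is supplied, run $sweep(K)$ for $K=1,2,4,\dots$, recording the inspected pairs that overlap. Stop after the first run in which each node is in at most $K$ recorded pairs.

**Lemma 1.** *If each node overlaps at most $k\ge1$ others, this search stops in $O(kn\log n)$ time with $K<2k$, and each node overlaps at most $K$ others.*

*Proof.* See Appendix B.

## 4 Solving Separation Constraints

We are given $n$ variables with desired values $d_v$ and weights $\mu_v\ge0$, and an acyclic set $C$ of $m$ separation constraints. We seek a solution of $C$ for which $F(x)=\sum_v\mu_v(x_v-d_v)^2$ is small.

A *block* is a set of variables that move together rigidly. Its *excess* is

$$e(b)=\frac{\sum_{v\in b}\mu_v(x_v-d_v)}{\sum_{v\in b}\mu_v},$$

where we use equal weights if all weights in $b$ are zero. Moving $b$ left by $t$ lowers its excess by $t$. The excess of a union of two blocks is a convex combination of their excesses. A block is *balanced* if its excess is zero, in which case no translation of it reduces $F$.

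The procedure *satisfy_VPSC* of [1] is intended to implement the following rule.

> **Merging rule.** Take the variables in topological order. Make the next variable $v$ a new block at position $d_v$. While some constraint entering this block from another is violated, choose a most violated one, join the two blocks so that it holds with equality, and translate the union to its balanced position.

Our procedure is shown in Figure 1. Each block has a queue of constraints whose right ends lie in it. A queued constraint $c$ stores a number $wall[c]$, which is the value that $x_{l(c)}+g(c)$ had when $c$ was last inserted. Its key is

$$room(c)=x_{r(c)}-wall[c].$$

The wall is *stale* if $wall[c]>x_{l(c)}+g(c)$. The parameter $R\in\{0,1,\dots,\infty\}$ limits how many times stale walls may be refreshed.

```
procedure slide(V, C, R)
for each v in V, in topological order do
    for each c with r(c) = v do  wall[c] := x[l(c)] + g(c)
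    b := a new block {v} with these constraints as its queue
    x[v] := the maximum of d[v] and their walls
    loop
        c := a constraint of least room in the queue of b
        if the queue is empty or room(c) >= e(b) then
            move b left by e(b);  exit loop
        move b left by room(c);  delete c from the queue
        if l(c) is not in b then
            if wall[c] is stale and R > 0 then              /* refresh */
                wall[c] := x[l(c)] + g(c);  reinsert c;  R := R - 1
            else                                            /* merge */
                unite b with the block of l(c), moving neither,
                and meld their queues
return x
```

**Fig. 1.** Block merging as a leftward slide

**Theorem 3.** *For every $R$, the procedure $slide$ terminates with a solution of $C$ in which every block is balanced.*

*Proof.* See Appendix B.

**Theorem 4.** *For finite $R$, the procedure $slide$ takes $O(n+(m+R)\log(m+2))$ time.*

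*Proof.* See Appendix B.

These two theorems are all we need from the solver. The next one is not used for the main result, but shows that we have kept the original method.

**Theorem 5.** *For a fixed topological order and arbitrary tie-breaking, $slide(V,C,\infty)$ and the merging rule have the same possible outputs. In particular, the rule always satisfies $C$. A run with finite $R$ also returns an output of the rule, unless it exhausts its refreshes and then merges at a stale wall.*

*Proof.* See Appendix B.

A merge at a stale wall leaves some slack in the joining constraint. This is the only way in which our solver departs from the rule.

## 5 Results

The complete algorithm finds $K$ by Lemma 1 and then performs the two passes of Section 3. It solves each system by $slide$, with $R$ equal to the number of constraints and the initial coordinates as desired values.

**Theorem 6 (main theorem).** *Suppose each of $n\ge2$ nodes overlaps at most $k\ge1$ others, where $k$ need not be known. The algorithm uses $O(kn)$ horizontal and at most $2n$ vertical separation constraints, and returns a layout without overlap in $O(kn\log n)$ time. Each pass leaves every block at its least-squares position. For bounded $k$, there are $O(n)$ constraints and the time is $O(n\log n)$.*

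*Proof.* By Lemma 1 and Theorem 1, the two systems have the stated sizes and are generated in $O(kn\log n)$ time. Each has at most $n^2$ constraints, so Theorem 4 bounds the solving time by $O(kn\log n)$. By Theorem 3 both are satisfied, with balanced blocks. By Theorem 2 no overlap remains. ∎

Each guarantee in Theorems 1–6 of [1] has a counterpart that is at least as strong.

| Guarantee in [1] | Counterpart here |
|---|---|
| Theorem 1: $O(kn)$ horizontal constraints in $O(kn(\log n+k))$ time | Theorem 1 and Lemma 1, in $O(kn\log n)$ time |
| Theorem 2: horizontally disjoint nodes do not come to overlap | Theorem 2, since such pairs are not exempt |
| Theorems 3, 4: $2n$ vertical constraints, found in $O(n\log n)$ time, remove all overlap | Theorem 2 |
| Theorem 5: the solver satisfies $C$ | Theorem 3, and Theorem 5 for the unmodified rule |
| Theorem 6: the solver takes $O((n+m)\log m)$ time | Theorem 4 with $R=m$ |

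In [1], closeness to the initial layout is supported by experiments and not by an approximation bound. We prove no such bound either.

## 6 Examples

The following examples explain why we changed the procedures of the technical report [1].

*Example 1 (the printed solver).* Take variables $A,B,P,Q,S$ in this order, with unit weights and desired values $4,3,5,-4,-1$. The constraints are $A\le P$, $B\le P$, $A\le Q$ and $P\le S$.

The printed solver keeps constraints in heaps ordered by violation, and assumes that this order never changes. When $P$ is placed, $A\le P$ is at the top of its heap. Next $Q$ merges with $A$ at $0$, which changes the true order. Then $S$ merges with $P$ at $2$. The top constraint $A\le P$ holds, so the solver stops with $B=3>2=P$, violating $B\le P$.

In contrast, $slide$ with $R=m$ refreshes the wall of $A\le P$ and picks up $B$. It returns $A=Q=0$ and $B=P=S=7/3$.

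*Example 2 (the printed generator).* Take the nodes

$$a=(0,10)\times(0,6),\qquad b=(5,9)\times(4,10),\qquad v=(11,13)\times(5,11).$$

The neighbour search printed in [1] does not link $a$ and $b$, because $olap_x=5>2=olap_y$. The leftward search from $v$ stops at $b$, which is disjoint from $v$. Hence $a$ is unconstrained and may be placed overlapping $v$, contrary to Theorem 2 of [1].

One might hope to repair the solver so that it follows the merging rule exactly and is still fast on every acyclic system. This would have a strong consequence.

**Proposition 1.** *If an output of the merging rule, for a prescribed topological order, can always be computed in $O((n+m)\log(m+2))$ time, then a triangle in an $N$-vertex graph can be detected in $O(N^2\log N)$ time.*

*Proof.* See Appendix B.

We know of no such triangle algorithm, and the problem is conjectured to be essentially as costly as matrix multiplication [13]. The proposition concerns general acyclic systems, not only those produced by a sweep.

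## 7 Conclusion

The $O(n\log n)$ bound for layouts with bounded overlap rests on two observations. Among $2K+1$ intermediate nodes, one passes a separation on. A block that slides left and stops at remembered positions violates nothing.

The second observation also yields the optimality theorem for the exact solver of [1], as Appendix A shows. We do not treat the termination of that solver (Theorem 8 of [1]), which plays no part in the main result.

# APPENDIX

## A Optimal solutions

This appendix is not needed for Theorem 6. Under the merging rule, the constraints used to build a block form a spanning tree of tight constraints. Deleting a tree constraint $c$ splits its block into $S_c\ni l(c)$ and $T_c\ni r(c)$. Put

$$\lambda_c=\sum_{v\in T_c}\mu_v(x_v-d_v).$$

The procedure *solve_VPSC* of [1] starts from the output of the rule and repeats these steps while some $\lambda_c<0$.

1. Split the block at $c$, and temporarily regard the present positions in $T_c$ as its desired ones.
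2. Balance $S_c$ and apply the loop of the merging rule to it.
3. Restore the desired positions. Balance the block containing $T_c$ and apply the mirror image of that loop to it.

**Theorem 7.** *If solve_VPSC always selects a truly most violated constraint when merging, then any assignment it returns minimizes $F$ subject to $C$.*

*Proof.* The proofs of Theorems 3 and 5 apply from any feasible placement in which one block has nonnegative excess and the others are balanced: queue all constraints between blocks with current walls. Step 2 starts from such a placement, since the weighted displacement of $S_c$ is $-\lambda_c>0$. After the desired positions are restored, the block containing $T_c$ has weighted displacement $\lambda_c<0$, so the mirror argument applies to step 3. Thus every round ends with a feasible $x$, balanced blocks and tight trees.

Let $x$ be returned, let $x'$ be feasible, and put $\delta=x'-x$. In each block, write $\delta_v$ as its value at a root plus the signed differences along the tree path to $v$. Since the blocks are balanced, the root terms cancel and we obtain

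$$F(x')-F(x)=\sum_v\mu_v\delta_v^2+2\sum_{c\text{ in a tree}}\lambda_c\,(\delta_{r(c)}-\delta_{l(c)}).$$

Each $\lambda_c$ is nonnegative at termination. Each $\delta_{r(c)}-\delta_{l(c)}$ is nonnegative because $c$ is tight at $x$ and holds at $x'$. ∎

## B Proofs

**Proof of Theorem 1.** Sorting and the tree operations cost $O(n\log n)$. Each opening inspects at most $4K+2$ pairs, in constant time each, and all of them are facing pairs.

Let $u\prec v$ be a required pair. We use induction on the number of nodes between $u$ and $v$ in $\prec$. If the pair was inspected, $sep(u,v)$ was generated. Otherwise, when the later of the two opened, at least $2K+1$ open nodes lay between them. At most $2K$ of these form an exempt pair with $u$ or $v$, so some $z$ does neither. As $z$ was open together with both, the pairs $u\prec z$ and $z\prec v$ are required. By induction,

$$x_v-x_u\ \ge\ \tfrac12(w_u+w_z)+\tfrac12(w_z+w_v)\ \ge\ \tfrac12(w_u+w_v).\qquad∎$$

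**Proof of Lemma 1.** The search stops at the latest when $K\ge k$. So it makes $O(\log 2k)$ runs, each with $K<2k$, at total cost $O(n\log n\log 2k+kn)=O(kn\log n)$.

It remains to show that the last run records every overlapping pair. If not, take an uninspected overlapping pair $u\prec v$ with the fewest nodes between them. When the later one opened, at least $2K+1$ open nodes lay between them. Each such node faces both $u$ and $v$, and the $x$-coordinate of its centre lies in the horizontal extent of one of them. So it overlaps $u$ or $v$, and by minimality that pair was recorded. Then $u$ or $v$ is in more than $K$ recorded pairs, a contradiction. ∎

**Proof of Theorem 3.** The following invariant holds for the variables placed so far.

> The current block has nonnegative excess, and all others are balanced. Each constraint $c$ is either satisfied with both ends in one block, or is queued at the block of $r(c)$ with
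> $$x_{l(c)}+g(c)\ \le\ wall[c]\ \le\ x_{r(c)}.\tag{1}$$

Placing a new variable preserves this, by the choice of its position.

Every move takes the current block left by a nonnegative distance, no greater than its excess or any room in its queue. The first inequality of (1) survives because nothing moves right. The second survives because no room is exceeded. The excess stays nonnegative, and constraints within a block are unaffected.

A deleted constraint holds by (1). It is then either reinserted with a wall satisfying (1), or has both ends in the current block. A merge moves nothing, and the new excess is a convex combination of a nonnegative number and zero. The loop exits with the current block balanced. So the invariant is maintained, and at the end it gives the theorem.

For termination, each iteration exits the loop, deletes a constraint permanently, or refreshes one. Until the next merge or exit, a constraint is refreshed at most once, since its left end lies outside the current block and does not move. ∎

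**Proof of Theorem 4.** Topological sorting costs $O(n+m)$. A block stores its members, size, weight, excess and a reference position. A variable stores its block and its offset from that position. So moving a block, or evaluating a position or a room, takes constant time.

Each queue is a leftist heap whose keys are evaluated on demand. Since walls are stored numbers, a move changes all keys in one heap by the same amount and changes no other key. A merge changes no key. Hence the heaps stay ordered.

There are $m$ initial insertions and at most $n+m+R$ iterations. The $n$ exits take constant time each. Every other iteration uses $O(1)$ heap operations, each costing $O(\log(m+2))$.

In a merge we rewrite the block pointers and offsets of the smaller block, so a variable is rewritten only when its block at least doubles. At most $2m$ variables take part in merges, and no block has more than $m+1$ members. The rewriting therefore costs $O(m\log(m+2))$ in total. ∎

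**Proof of Theorem 5.** Let $R=\infty$, and suppose the two procedures have agreed so far. Their placements then differ only in that $slide$ holds the current block $b$ at distance $e(b)$ to the right of its balanced position. An entering constraint with slack $s=x_{r(c)}-x_{l(c)}-g(c)$ in $slide$ thus has violation $e(b)-s$ under the rule. By (1), $s\ge0$.

If $slide$ exits the loop, then $e(b)=0$, nothing is violated, and the rule stops too. If $slide$ merges on $c$, its wall is not stale, so $s=0$, while $e(b)>0$. Then $c$ is a most violated constraint, and the rule may make the same merge with the same offsets.

Any other most violated constraint also has $s=0$ at that moment. By (1) it has zero room and a wall that is not stale, so $slide$ could have chosen it instead. The possible outputs therefore coincide.

Finally, a run with finite $R$ that never merges at a stale wall is also a run with $R=\infty$. ∎

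**Proof of Proposition 1.** Let the graph have vertices $1,\dots,N$ and adjacency relation $\sim$, and add an isolated vertex $N+1$. All weights will be one and all gaps zero.

Begin with variables $A_1,\dots,A_N,B_1,\dots,B_N$, all with desired value $0$, and a constraint $A_i\le B_j$ whenever $i\sim j$. Put $\alpha_i(0)=\beta_j(0)=0$, and for $t\ge1$ put

$$\alpha_i(t)=-2t+[i\sim t],\qquad \beta_j(t)=-2t+[j\not\sim t],$$

where a bracket is $1$ if its condition holds and $0$ otherwise. Both sequences strictly decrease in $t$.

Now append rounds $t=1,\dots,N+1$. In round $t$, first append for each $i$ a variable constrained to be at least $A_i$, with desired value $(t+1)\alpha_i(t)-t\,\alpha_i(t-1)$. Then do the same for each $B_j$, using $\beta_j$. The instance has size $O(N^2)$.

As long as no $A$-block has merged with a $B$-block, each new variable merges with the block of its $A_i$ or $B_j$, which has $t$ members, and brings it to $\alpha_i(t)$ or $\beta_j(t)$. A constraint $A_i\le B_j$ becomes violated in round $t$ exactly when $\alpha_i(t)>\beta_j(t)$, that is, when $i,j,t$ form a triangle.

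So if there is no triangle, every $A_i$ ends at $-2N-2$ and every $B_j$ at $-2N-1$. If there is one, the first such violation merges some $A_i$ with some $B_j$, and they remain equal from then on. The output therefore decides whether the graph has a triangle. ∎
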